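\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pen}{\mathcal{P}_{\rho}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Linearized quadratic penalty without constraint qualification:\\ stable limits are local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the limits of the linearized quadratic penalty (LQP) method on analytic problems with $n$ variables and $m$ equality constraints, with no constraint qualification. As the penalty parameter $\rho$ grows, local minimizers of the penalty function may approach infeasible points, or feasible points that are not stationary. We show that all of these are unstable for LQP if its regularization parameter $\beta$ grows slowly enough. More precisely, let the level sets of the constraint map have dimension at most $n-m$, and let $\beta=\rho^{o(1)}$. Then, for almost every linear perturbation of the objective, the stable fixed points of LQP accumulate only at strict local minimizers of the constrained problem. For polynomial complete intersections and points of bounded penalty value, $\beta=o(\rho^{1/(2D-1)})$ suffices, where $D$ is the product of the degrees, and this exponent is sharp. Finally, we give a problem on which the descent version of LQP, with $\beta$ of order $\sqrt\rho$, fails from a half-line of feasible starting points, while $\beta=10$ succeeds from almost all of them.
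\end{abstract}

\section{Introduction}

Models in optimal control, matrix optimization and combinatorial optimization often involve nonlinear equality constraints whose Jacobian loses rank somewhere. In this paper, we ask where the linearized quadratic penalty (LQP) method of El Bourkhissi and Necoara \cite{EN} can converge on such problems.

\medskip
\noindent\textit{Related work:} LQP applies Levenberg--Marquardt steps, with regularization $\beta$, to the quadratic penalty function with parameter $\rho$. The analysis in \cite{EN}, which builds on \cite{MOT}, takes $\beta$ of order $\sqrt\rho$, so that the penalty function decreases. It gives a complexity of $\mathcal{O}(\epsilon^{-2.5})$ when the linear independence constraint qualification (LICQ) holds on a compact set containing the iterates. The later analyses \cite{EN2,GG} rely on LICQ or on a Polyak--{\L}ojasiewicz condition for the constraints. The experiments in \cite{EN}, however, use $\beta=10$ with $\rho$ between $10^7$ and $10^9$. We show that the two choices of $\beta$ have different sets of possible limits.

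\medskip
\noindent Without a constraint qualification, the general guarantees for penalty and augmented Lagrangian methods are weak. A limit point is stationary for the constraint violation and, if feasible, satisfies a sequential optimality condition of first or second order \cite{BM,AHRS}. The weakest constraint qualification that turns the first-order condition into the KKT conditions is identified in \cite{AMRS}. Genericity offers another route. Perturbing the constraints restores a constraint qualification \cite{SR,BHP}, but changes the feasible set. Perturbing only the objective makes the critical points of a semialgebraic problem well behaved \cite{DIL}. This leads to methods whose limits are local minimizers \cite{DD}, under weak convexity and with access to proximal maps.

\medskip
\noindent Finally, it is well known that smooth iterations almost surely avoid their unstable fixed points \cite{Lee,MB}, and that the stepsize limits the curvature of the minimizers reached by gradient descent \cite{NS}. Closest to our work is the observation that the full-step Gauss--Newton method is repelled by certain large-residual minimizers of least-squares problems \cite{Bock,DS,MBD}. Our stability criterion \eqref{stable} is the one used in that literature. To our knowledge, its consequences for the constrained problem as $\rho\to\infty$ have not been studied.

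\medskip
\noindent\textit{Contributions:} We prove that stability under LQP can take the place of a constraint qualification. The constraints are never perturbed, and the objective is perturbed by a generic, arbitrarily small, linear term. Our main results are:
\begin{itemize}
\item[(i)] If the level sets of the constraint map have dimension at most $n-m$ and $\beta$ is below some power of $\rho$, then every stable fixed point of LQP in a compact set is close to a strict local minimizer of the constrained problem (Theorem \ref{th1}). The dimension condition is automatic for one nonconstant constraint. If LICQ fails only on a lower-dimensional part of the feasible set, then LICQ at the limit becomes a conclusion (Theorem \ref{th3}).
\item[(ii)] For polynomial complete intersections and points of bounded penalty value, this power is $\rho^{1/(2D-1)}$, where $D$ is the product of the degrees (Theorem \ref{th2}). The exponent does not depend on $n$ and cannot be improved (Theorem \ref{th4}).
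\item[(iii)] The spurious points that we exclude can be nondegenerate local minimizers of the penalty function, so a second-order inner solver does not exclude them. In one example they capture the descent version of LQP from a half-line of feasible starting points, while $\beta=10$ finds the solution (Theorem \ref{th5}).
\end{itemize}
The general results describe the limit of a run when it exists. They do not assert that every run converges, which is false (Remark \ref{rem:cusp}).

\medskip
\noindent Section \ref{sec2} states the problem and the tools that we use, and Section \ref{sec3} recalls the method. Section \ref{sec4} analyzes its limits, and Section \ref{sec5} contains the examples.

\section{Problem formulation and preliminaries}\label{sec2}

For $v\in\R^n$, we consider the problem:
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f_v(x):=f(x)-\langle v,x\rangle\quad\text{s.t.}\quad F(x)=0,
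\end{equation}
where $f:\R^n\to\R$, $F:\R^n\to\R^m$ and $1\le m\le n$. We write $Z=F^{-1}(0)$, $h=\frac12\|F\|^2$, and $J(x)$ for the Jacobian of $F$. The singular values of a matrix $W$ are $\sigma_1\ge\sigma_2\ge\cdots$. The matrix of its $j\times j$ minors is $\wedge^jW$, so that $\|\wedge^jW\|=\sigma_1\cdots\sigma_j$. The dimension of a real analytic set is the largest dimension of a submanifold contained in it. We always make the first assumption below, and use one of the other two.

\begin{assumption}\label{a1} The functions $f$ and $F$ are real analytic.\end{assumption}
\begin{assumption}\label{a2} Every level set of $F$ has dimension at most $n-m$.\end{assumption}
\begin{assumption}\label{a3} The components of $F$ are polynomials of degrees $d_1,\dots,d_m$, with $D:=d_1\cdots d_m\ge2$, and their common complex zero set has dimension at most $n-m$.\end{assumption}

\begin{remark}
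Assumption \ref{a2} holds if $m=1$ and $F$ is not constant. More generally, it holds if $J$ has full rank outside an analytic set of dimension at most $n-m$. It allows infeasible local minimizers of $\|F\|$, singular feasible sets, and a Jacobian that vanishes on all of $Z$. In particular, it does not imply that Lagrange multipliers exist.
\end{remark}

Each of Assumptions \ref{a2} and \ref{a3} gives $\dim Z\le n-m$. Fix a locally finite analytic stratification of $Z$, and let $N$ be the union of the strata of dimension less than $n-m$. If the feasible points at which LICQ fails form a set of dimension less than $n-m$, add them to $N$. Near each point of $Z\setminus N$, the set $Z$ is an analytic manifold of dimension $n-m$.

\begin{definition}
A point $x^*\in Z$ is a \emph{nondegenerate minimizer} of \eqref{prob} if $Z$ is an analytic manifold of dimension $n-m$ near $x^*$, and the restriction of $f_v$ to $Z$ has zero gradient and positive definite Hessian $A(x^*)$ at $x^*$.
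\end{definition}

Such a point is a strict local minimizer with quadratic growth. Under LICQ, it is a KKT point satisfying the second-order sufficient condition, and $A(x^*)$ is the Hessian of the Lagrangian restricted to $\ker J(x^*)$. We will use three known results.
\begin{enumerate}[(R1)]
\item \cite[Theorem 2]{MB} Let $T:\R^n\to\R^n$ be $C^1$, with a derivative that is invertible almost everywhere. The points whose orbit converges to a fixed point at which the derivative has spectral radius greater than $1$ form a null set.
\item (Puiseux theorem with parameters \cite{Paw}) Let $\Gamma\subset\R^n$ be an open ball, and let $\Theta:\Gamma\times(0,\bar t)\to\R^n$ be bounded, analytic and subanalytic. There are an integer $p\ge1$ and a closed subanalytic set $\Gamma'\subset\Gamma$ of dimension less than $n$ such that $(w,s)\mapsto\Theta(w,s^p)$ extends analytically to a neighborhood of $(v,0)$ for every $v\in\Gamma\setminus\Gamma'$.
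\item Let $\Psi:\R^n\to\R^n$ be a polynomial map whose degrees have product $D$, and let $x^*\in\R^n$ be an isolated complex zero of $\Psi$. There are real analytic germs $\chi_1,\dots,\chi_D$ at $x^*$ such that every real analytic germ at $x^*$ equals $\sum_j(c_j\circ\Psi)\chi_j$ for some analytic germs $c_j$.
\end{enumerate}
The last statement is the Weierstrass preparation theorem \cite[Section 4]{AGV}, combined with B\'ezout's bound $D$ on the dimension of the local algebra of $\Psi$ \cite[Section 12.3]{Ful}.

\section{The linearized quadratic penalty method}\label{sec3}

The penalty function of \eqref{prob} is $\Pen=f_v+\rho h$, and the method of \cite{EN} is Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{LQP method}\label{alg}
\begin{algorithmic}[1]
\State choose $x_0\in\R^n$ and $\rho>0$
\For{$k=0,1,\dots$}
\State choose $\beta_{k+1}>0$
\State $x_{k+1}\gets x_k+\argmin_{d}\ \langle\nabla f_v(x_k),d\rangle+\frac\rho2\|F(x_k)+J(x_k)d\|^2+\frac{\beta_{k+1}}2\|d\|^2$
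\EndFor
\end{algorithmic}
\end{algorithm}

\noindent Equivalently, $x_{k+1}=T_{\beta_{k+1}}(x_k)$, where:
\[
T_\beta(x)=x-G(x)^{-1}\nabla\Pen(x),\qquad G(x)=\beta I+\rho J(x)^TJ(x).
\]
In the \emph{descent version}, which is the one analyzed in \cite{EN}, the sequence $\{\beta_k\}$ is bounded, $\beta_k\ge c_0\sqrt\rho$ for a fixed $c_0>0$, and:
\begin{equation}\label{descent}
\Pen(x_{k+1})\le\Pen(x_k)-\tfrac{\beta_{k+1}}2\|x_{k+1}-x_k\|^2.
\end{equation}
We are mainly interested in a constant $\beta$, with no test. The fixed points of $T_\beta$ are the critical points of $\Pen$. At such a point $T_\beta'=I-G^{-1}H$, where $H=\nabla^2\Pen$.

\begin{definition}
A critical point $x$ of $\Pen$ is \emph{$\beta$-stable} if $T'_\beta(x)$ has spectral radius at most $1$, i.e.:
\begin{equation}\label{stable}
0\preceq H(x)\preceq2G(x).
\end{equation}
\end{definition}

\noindent If both inequalities are strict, then $x$ attracts a neighborhood of itself. The following consequence of (R1) shows that only stable points matter. All lemmas are proved in the Appendix.

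\begin{lemma}[Limits are stable]\label{l1}
Let Assumption \ref{a1} hold and fix $v$ and $\rho$. For all but finitely many $\beta>0$ and almost every $x_0$, if Algorithm \ref{alg} with $\beta_k\equiv\beta$ converges, then its limit is $\beta$-stable. The same holds if the $\beta_k$ are chosen by any rule from a fixed countable set of nonexceptional values and are eventually equal to $\beta$.
\end{lemma}

\section{Convergence analysis}\label{sec4}

The idea of the analysis is to differentiate the critical points of $\Pen$ with respect to $v$. The derivative is $H^{-1}$, and \eqref{stable} bounds $H$ on $\ker J$. A stable point therefore moves with $v$ in $n-m$ independent directions, even in the limit $\rho\to\infty$, whereas a spurious limit is confined to a smaller set. We first describe the critical points for large $\rho$.

\begin{lemma}[Branches]\label{l2}
Let Assumption \ref{a1} hold and $\dim Z\le n-m$. For almost every $v$ and every compact $\mathcal S\subset\R^n$, there are an integer $p\ge1$, $s_0\in(0,1)$, a closed ball $V$ centered at $v$, and finitely many analytic maps $X:V\times[-s_0,s_0]\to\R^n$, called branches, with the following properties. For $w\in V$ and $0<s\le s_0$, each $X(w,s)$ is a critical point of $f_w+s^{-p}h$, and all critical points in $\mathcal S$ arise in this way. Moreover, with $W=\partial_wX$, $X_0=X(\cdot,0)$ and $W_0=W(\cdot,0)$:
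\begin{enumerate}[(i)]
\item $F\circ X=s^q\Phi$ and $\wedge^jW=s^{e_j}\Omega_j$ for $j=1,\dots,n$, where $q,e_j\ge0$ are integers and $\Phi,\Omega_j$ are analytic and nowhere zero;
\item $X_0$ and $F\circ X_0$ have constant rank on $V$;
\item if $\rank W_0\ge n-m$, then $X_0(v)\notin N$.
\end{enumerate}
\end{lemma}

\noindent A branch is \emph{feasible} if $q\ge1$, and then $X_0(V)\subset Z$. Otherwise $X_0(V)\cap Z=\emptyset$. Along a branch, $F,J,H,G$ are evaluated at $X(w,s)$, and we denote:
\[
t=s^p=1/\rho,\qquad b=s^q,\qquad\delta=b^2/t,\qquad g=w-\nabla f(X(w,s)).
\]
The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $\beta$, on $w\in V$, or on the sufficiently small $s>0$.

\begin{lemma}[Estimates along a branch]\label{l3}
On every branch, $W=H^{-1}$ for $s>0$, and:
\begin{equation}\label{est1}
\|F\|\asymp b,\qquad\|J^TF\|\lesssim t,\qquad\|JW\|\lesssim b.
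\end{equation}
On a feasible branch, we also have $\rank W_0\le n-m$, $\delta\le s$, and:
\begin{equation}\label{est2}
\|X-X_0\|+\|W-W_0\|+\|Wg\|\lesssim\delta,\qquad\langle g,Wg\rangle\asymp\delta.
\end{equation}
\end{lemma}

\noindent In particular, $W_0$ is symmetric. We call a branch \emph{good} if it is feasible, $W_0(v)\succeq0$ and $\rank W_0=n-m$. Let $\mathcal M$ be the finite, possibly empty, set of the points $X_0(v)$ of the good branches.

\begin{lemma}[Good branches]\label{l4}
Every point of $\mathcal M$ is a nondegenerate minimizer of \eqref{prob} and lies outside $N$.
\end{lemma}

\noindent Let us record what stability gives. If $X(v,s)$ is $\beta$-stable, then $H\succ0$, since $H$ is invertible, and:
\begin{equation}\label{soft1}
\langle\xi,H\xi\rangle\le2\beta\|\xi\|^2\quad\forall\xi\in\ker J,\qquad\dim\ker J\ge n-m.
\end{equation}
We can control one more direction. The subspace $K=\{\xi:J\xi\in\R F\}$ has dimension at least $n-m+1$, and $\|J\xi\|=|\langle J^TF,\xi\rangle|/\|F\|$ on it. Hence \eqref{stable} and \eqref{est1} give:
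\begin{equation}\label{soft2}
\|J\xi\|\lesssim\frac tb\|\xi\|\quad\text{and}\quad\langle\xi,H\xi\rangle\lesssim\Big(\beta+\frac1\delta\Big)\|\xi\|^2\qquad\forall\xi\in K.
\end{equation}

\subsection{Limits without a constraint qualification}

\begin{theorem}[Stable points approach local minimizers]\label{th1}
Let Assumptions \ref{a1} and \ref{a2} hold. For almost every $v$ and every compact $\mathcal S$, there are a finite set $\mathcal M$ of nondegenerate minimizers of \eqref{prob} and constants $\gamma,c,C,\rho_0>0$ with the following property. If $\rho\ge\rho_0$ and $0<\beta\le c\rho^\gamma$, then every $\beta$-stable point $x\in\mathcal S$ satisfies:
\begin{equation}\label{main}
\dist(x,\mathcal M)\le C\rho^{-\gamma}.
\end{equation}
Consequently, for each $\rho\ge\rho_0$, all but finitely many such $\beta$, and almost every $x_0\in\R^n$, if Algorithm \ref{alg} with $\beta_k\equiv\beta$ converges to $x\in\mathcal S$, then \eqref{main} holds.
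\end{theorem}

\begin{proof}
Take $\gamma=1/p$, so that $s=\rho^{-\gamma}$. On a good branch, \eqref{main} follows from $\|X-X_0\|\lesssim s$. There are finitely many branches, so it suffices to prove the following claim: if $X(v,s_j)$ is $\beta_j$-stable, with $s_j\to0$ and $\beta_js_j\to0$, then the branch is good.

Write $x^*=X_0(v)$ and $W_0=W_0(v)$. Since $W(v,s_j)\succ0$, we have $W_0\succeq0$. Let $\xi_j\to\xi$ be unit vectors with $\langle\xi_j,H\xi_j\rangle\lesssim\beta_j+1$ at $X(v,s_j)$. For a unit vector $\eta\in\ker W_0$, we have $\langle\eta,W\eta\rangle\lesssim s_j$. The Cauchy--Schwarz inequality then gives:
\[
\langle\xi_j,\eta\rangle^2\le\langle\xi_j,H\xi_j\rangle\langle\eta,W\eta\rangle\lesssim(\beta_j+1)s_j\to0.
\]
Therefore, every such limit satisfies:
\begin{equation}\label{inrange}
\xi\in(\ker W_0)^\perp=\range W_0.
\end{equation}

\noindent\textit{Case 1: the branch is not feasible.} Then $b=1$ and $1/\delta=t$. For each $j$, choose a subspace of $K$ of dimension $n-m+1$. Along a subsequence, these converge to a subspace $K_*$ of the same dimension. By \eqref{soft2} and \eqref{inrange}:
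\[
K_*\subset\range W_0\cap\ker J(x^*).
\]
By Lemma \ref{l2}(ii) and the constant rank theorem, $X_0$ maps a neighborhood of $v$ submersively onto a manifold $Y$, whose tangent space at $x^*$ is $\range W_0$. Moreover, $F|_Y$ has constant rank. The level set of $F|_Y$ through $x^*$ is thus a manifold with tangent space $\range W_0\cap\ker J(x^*)$. Its dimension exceeds $n-m$, which contradicts Assumption \ref{a2}.

\smallskip
\noindent\textit{Case 2: the branch is feasible.} Take a limit of subspaces of $\ker J$ of dimension $n-m$. By \eqref{soft1} and \eqref{inrange}, this limit lies in $\range W_0$. Hence $\rank W_0=n-m$ by Lemma \ref{l3}, and the branch is good.

\smallskip
This proves the claim. Lemmas \ref{l4} and \ref{l1} complete the proof.
\end{proof}

\begin{remark}\label{rem:cusp}
Minimizers at singular points of $Z$ are excluded together with the spurious points. For example, let $x=(y,z)$, $F=z^2-y^3$ and $f=y+\frac12\|x\|^2$. For small $v$, the only local minimizer is the cusp, so $\mathcal M=\emptyset$. Theorem \ref{th1} then says that there is no stable point in $\mathcal S$ unless $\beta$ grows like a power of $\rho$.
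\end{remark}

\subsection{The exponent for polynomial constraints}

To compute $\gamma$, we need to know how fast a branch stops moving in one more direction than the feasible set has.

\begin{lemma}[B\'ezout bound]\label{l5}
Under Assumptions \ref{a1} and \ref{a3}, every feasible branch satisfies $\sigma_{n-m+1}(W)\lesssim t^{1/(2D-1)}$.
\end{lemma}

\noindent The next theorem concerns points of bounded penalty value, which is the region considered in \cite{EN}.

\begin{theorem}[Explicit exponent]\label{th2}
Let Assumptions \ref{a1} and \ref{a3} hold and fix $\alpha\in\R$. Then the conclusions of Theorem \ref{th1} hold for the points $x\in\mathcal S$ with $\Pen(x)\le\alpha$, with:
\[
\gamma=\frac1{2D-1}.
\]
\end{theorem}

\begin{proof}
On a branch that is not feasible, $\Pen(X(v,s))\to\infty$. We may therefore consider a feasible branch, and assume that $X(v,s)$ is stable, for some $\beta$, at arbitrarily small $s$. Then $W_0(v)\succeq0$. Let $X(v,s)$ be $\beta$-stable, with $s$ small. The singular values $\sigma_j$ of $W=H^{-1}\succ0$ are its eigenvalues.

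\smallskip
\noindent\textit{Case 1: $\rank W_0<n-m$.} By \eqref{soft1}, the Courant--Fischer theorem and \eqref{est2}:
\[
\frac1{2\beta}\le\sigma_{n-m}\le\|W-W_0\|\lesssim\delta.
\]
Thus $1/\delta\lesssim\beta$, and \eqref{soft2} gives $1/\sigma_{n-m+1}\lesssim\beta$. By Lemma \ref{l5}, $\beta\gtrsim\rho^{1/(2D-1)}$. This is excluded if $c$ is small enough.

\smallskip
\noindent\textit{Case 2: $\rank W_0=n-m$.} The branch is good. Expanding $g$ in eigenvectors of $W$ and using \eqref{est2}, we get:
\[
\delta\asymp\langle g,Wg\rangle\le\frac{\|Wg\|^2}{\sigma_{n-m}}+\sigma_{n-m+1}\|g\|^2\lesssim\delta^2+\sigma_{n-m+1}.
\]
Here $\sigma_{n-m}\gtrsim1$, and the term containing it is absent if $n=m$. Since $\delta\to0$, Lemma \ref{l5} yields $\|X-X_0\|\lesssim\delta\lesssim\rho^{-1/(2D-1)}$, which is \eqref{main}.
\end{proof}

\subsection{Constant regularization}

We now fix $\beta$ as $\rho$ grows, and assume that LICQ fails only on a thin part of $Z$. This covers, for instance, any single square-free polynomial constraint. The possible limits can then be identified, apart from a borderline case.

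\begin{theorem}[Characterization and local rate]\label{th3}
Let Assumption \ref{a1} hold and fix $\beta>0$.
\begin{enumerate}[(i)]
\item Let Assumption \ref{a2} hold, and let the feasible points violating LICQ form a set of dimension less than $n-m$. For almost every $v$, every limit $x^*$ of $\beta$-stable points with $\rho\to\infty$ is a KKT point that satisfies LICQ and $0\prec A(x^*)\preceq2\beta I$.
\item Conversely, for any $v$, let $x^*$ be a KKT point that satisfies LICQ and $0\prec A(x^*)\prec2\beta I$. There are a neighborhood $U$ of $x^*$ and constants $C$ and $\kappa<1$, all independent of $\rho$, with the following property. For large $\rho$ and every $x_0\in U$, Algorithm \ref{alg} with $\beta_k\equiv\beta$ converges, and:
\[
\|x_k-x^*\|\le C(\kappa^k+1/\rho)\qquad\forall k\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), Theorem \ref{th1} and Lemma \ref{l4} show that $x^*$ is a nondegenerate minimizer outside $N$, so LICQ holds there. With $t=1/\rho$, the optimality condition of the subproblem gives:
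\begin{equation}\label{dual}
T_\beta(x)=T(x,t):=x-\frac{\nabla f_v+J^T\lambda}\beta,\qquad\lambda=(JJ^T+\beta tI)^{-1}(\beta F-J\nabla f_v).
\end{equation}
In both (i) and (ii), this map is analytic near $(x^*,0)$ and $T(x^*,0)=x^*$. At $t=0$, the step $d=T-x$ solves $\beta d+\nabla f_v+J^T\lambda=0$ and $F+Jd=0$. Differentiating these equations at $x^*$ gives $\partial_xT(x^*,0)=P(I-S/\beta)$. Here $P$ is the orthogonal projector onto $\ker J(x^*)$ and $S$ is the Hessian of the Lagrangian. The eigenvalues of this matrix are $0$ and those of $I-A(x^*)/\beta$.

In (i), its spectral radius is at most $1$ by continuity, so $A(x^*)\preceq2\beta I$. In (ii), its spectral radius is less than $1$. In a suitable norm we then have $\|\partial_xT\|\le\kappa<1$ on a closed ball $U$ around $x^*$, for all small $t$. Since $T(x^*,t)=x^*+\mathcal O(t)$, the map $T(\cdot,t)$ is a contraction of $U$ into itself, with fixed point $x^*+\mathcal O(t)$.
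\end{proof}

\section{Examples and sharpness}\label{sec5}

Let $d_1\ge3$, $d_2,\dots,d_m\ge2$, $n=m+1$ and $x=(y,z,u_1,\dots,u_{m-1})$. With $Q(y,z)=z^{d_1-2}(y^2+z^2)$ and the convention $u_m=0$, consider:
\begin{equation}\label{ex}
f(x)=\tfrac12\|x\|^2-Dz,\qquad F_1=Q(y,z)-u_1,\qquad F_i=u_{i-1}^{d_i}-u_i\quad(2\le i\le m).
\end{equation}
On a real or complex level set of $F$, the variables $u_i$ and the polynomial $Q$ take finitely many values. Hence Assumptions \ref{a1}--\ref{a3} hold. The feasible set is the $y$-axis, on which $f_v$ is strongly convex with minimizer $(v_1,0,\dots,0)$. If $v_1\ne0$, the origin is not stationary for $f_v|_Z$.

\begin{theorem}[Sharpness]\label{th4}
For the data \eqref{ex}, all small $v$ and all large $\rho$, there is a critical point $x_\rho$ of $\Pen$ with $\|x_\rho\|+|\Pen(x_\rho)|=\mathcal O(\rho^{-1/(2D-1)})$. It satisfies $0\prec H\prec2G$ whenever $\beta\ge2D^2\rho^{1/(2D-1)}$.
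\end{theorem}

\begin{proof}
Let $r=\rho^{-1/(2D-1)}$, $\nu=D/d_1$ and $D_i=d_1\cdots d_i$. Use the coordinates $(\xi,\eta,\omega)$ defined by $y=r\xi$, $z=r\eta$ and $F_i=r^D\omega_i$ for $i<m$. Since $D_i<D$ for $i<m$, induction gives $u_i=r^{D_i}(Q(\xi,\eta)^{D_i/d_1}+\mathcal O(r))$, and then $F_m=r^D(Q(\xi,\eta)^\nu+\mathcal O(r))$. Using $\rho r^{2D}=r$, we obtain:
\begin{equation}\label{Pi}
\Pi:=\Pen/r=-v_1\xi-(D+v_2)\eta+\tfrac12Q(\xi,\eta)^{2\nu}+\tfrac12\|\omega\|^2+\mathcal O(r),
\end{equation}
where the remainder is $r$ times a polynomial in $(\xi,\eta,\omega,r,v)$. For $r=0$ and $v=0$, the point $(0,1,0)$ is critical for $\Pi$, with Hessian $\diag(2\nu,D(2D-1),I)$. By the implicit function theorem, for small $r$ and $v$ there is a nearby critical point at which:
\[
0\prec\nabla^2\Pi\prec2\diag(2D^2,2D^2,I).
\]
At a critical point, $\nabla^2\Pi$ is the quadratic form $H/r$ in the new coordinates. In the same coordinates, $G/r\succeq\diag(\beta r,\beta r,I)$. The claim follows.
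\end{proof}

\noindent Thus the exponent in Theorem \ref{th2} is optimal for all these degrees. Since $D$ is arbitrary, we also obtain a criterion for a rule $\beta=\beta(\rho)$. Its stable points accumulate only at local minimizers, for all data satisfying Assumptions \ref{a1}--\ref{a2} and almost every $v$, if and only if:
\[
\limsup_{\rho\to\infty}\frac{\log\beta(\rho)}{\log\rho}\le0.
\]
Next, we show that the spurious point of Theorem \ref{th4} attracts from far away.

\begin{theorem}[The two versions of LQP have different limits]\label{th5}
Let $f=\frac12(y^2+z^2)-3z$ and $F=z(y^2+z^2)$. Let $v$ be small with $v_1>0$, and let $x_0=(a,0)$ with $a<0$.
\begin{enumerate}[(i)]
\item For every such $a$ and all large $\rho$, every run of the descent version converges to a point within $\mathcal O(\rho^{-1/5})$ of the origin.
\item For all but countably many such $a$ and all large $\rho$, the run with $\beta_k\equiv10$ converges to a point within $\mathcal O(1/\rho)$ of the solution $(v_1,0)$.
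\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $r=\rho^{-1/5}$, $t=r^5$, $R=\|x\|$ and $g=-\nabla f_v(x)$. Note that $r\inf_k\beta_k\to\infty$ as $\rho\to\infty$. By \eqref{descent}, $f_v(x_k)\le f_v(x_0)$, so the iterates are bounded and $\|g\|\le M$ along them, with $M$ independent of $\rho$. The steps tend to zero and $\{\beta_k\}$ is bounded, so all limit points are critical for $\Pen$.

We first show that $|z_k|\le3r$ for all $k$. With $\Lambda=\|\nabla F\|^2+\beta t$, the step $d=(d_y,d_z)$ satisfies:
\[
d=G^{-1}g-\frac{F\nabla F}\Lambda,\qquad\Lambda d_z=-FF_z+tg_2+\frac{F_y(g_2F_y-g_1F_z)}\beta,
\]
where $F_y=2yz$ and $F_z=y^2+3z^2\ge R^2$. For large $\rho$, we have $\|G^{-1}g\|\le M/\beta\le r$. The vector $F\nabla F/\Lambda$ has norm at most $|z|$, and its second component lies between $0$ and $z$. Hence $\|d\|\le|z|+r$, and $z+d_z$ is within $r$ of the segment between $0$ and $z$. It remains to check that $zd_z<0$ when $2r\le|z|\le3r$. In this range, $FF_z$ has the sign of $z$, and:
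\[
|FF_z|\ge|z|R^4,\qquad t|g_2|\le4r^5\le\frac{|z|R^4}8,\qquad\frac{|F_y(g_2F_y-g_1F_z)|}\beta\le\frac{4M}{\beta r}|z|R^4.
\]
So the first term dominates. This proves $|z_k|\le3r$, and all steps have length at most $4r$.

For $y\le0$, we have $\partial_y\Pen=y-v_1+2\rho yz^2R^2<0$, so no limit point has $y\le0$. Therefore some rescaled iterate $x_k/r$ lies in the box $[-4,0]\times[-3,3]$. In the coordinates $(\xi,\eta)=x/r$ of \eqref{Pi}, the step is:
\[
-(\beta_{k+1}rI+\nabla Q\nabla Q^T)^{-1}\nabla\Pi=-\tau_k\big(\nabla\Pi_0+\mathcal O(\tau_k+r+\|v\|)\big),
\]
uniformly on bounded sets, where $\tau_k=1/(\beta_{k+1}r)$ and $\Pi_0=\frac12Q^2-3\eta$. We have $\sum_k\tau_k=\infty$, and $\sup_k\tau_k\to0$ as $\rho\to\infty$. Thus the iteration is a perturbed Euler scheme for the gradient flow:
\[
\dot\xi=-2\xi\eta^2(\xi^2+\eta^2),\qquad\dot\eta=3-\eta(\xi^2+\eta^2)(\xi^2+3\eta^2).
\]
The box is invariant under this flow and $(0,1)$ is the only equilibrium, so all trajectories from the box converge to $(0,1)$.

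Choose closed discs $B_1\subsetneq B_2\subsetneq B_3$ centered at $(0,1)$, with $\nabla^2\Pi_0\succ0$ on $B_3$ and $\max_{B_1}\Pi_0<\inf_{B_3\setminus B_2}\Pi_0$. Both properties persist for $\Pi$. By compactness, every trajectory from the box enters the disc of half the radius of $B_1$ within a fixed time. By Gronwall's inequality, the iterates enter $B_1$ if $v$ is small, independently of $a$, and $\rho$ is large. Since $\Pi$ decreases and the steps are short, they cannot cross $B_3\setminus B_2$ afterwards. Hence they converge to the unique critical point of $\Pi$ in $B_3$.

\smallskip
(ii) The map $T(x,t)$ in \eqref{dual} is continuous at $(x,0)$ for all $x\ne0$. For $t=0$, it sends $(y,0)$ to $(y+(v_1-y)/10,0)$. The orbit $y_k=v_1+0.9^k(a-v_1)$ avoids $0$ for all but countably many $a$. After finitely many steps, it enters the interior of the neighborhood $U$ that Theorem \ref{th3}(ii) provides for $x^*=(v_1,0)$, where $A(x^*)=1$. By continuity, the same holds for all small $t>0$, and Theorem \ref{th3}(ii) concludes the proof.
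\end{proof}

\noindent Part (i) does not contradict \cite{EN}, since the constant in LICQ degenerates along these runs as $\rho\to\infty$. LICQ fails at only one point of the plane.

\begin{remark}
Neither genericity nor Assumption \ref{a2} can be dropped from Theorem \ref{th1}. For $f=x^2/2$, $F=1-x^4$ and the exceptional value $v=0$, the infeasible point $x=0$ is critical, with $H=1$ and $G=\beta$. Next, let $f=\frac12(y^2+z^2)$ and $F=(y-y^2,\,1-y^3z)$, which is constant on the line $y=0$. For every $v$, the implicit function theorem in the variables $(\rho y,z)$ gives a critical point $(0,v_2)+\mathcal O(1/\rho)$. There $\|F\|\to1$, $H=\diag(\rho+\mathcal O(1),1)+\mathcal O(1/\rho)$ and $G=\diag(\rho+\mathcal O(1),\beta)+\mathcal O(1/\rho)$. In both examples the point is attracting for fixed $\beta\ge1$ and large $\rho$.
\end{remark}

\section{Conclusions}

In this paper, we have shown that the regularization parameter of LQP determines which points the method can reach. Under a dimension condition and for a generic linear term, a slowly growing $\beta$ leaves only fixed points close to strict local minimizers stable, with no constraint qualification. For polynomial complete intersections and bounded penalty values, the critical growth is $\rho^{1/(2D-1)}$, so the choice $\sqrt\rho$ that guarantees descent lies above it. We do not know the best exponent for excluding infeasible limits. It also remains open to find broad classes of degenerate problems on which LQP with constant $\beta$ converges from almost every starting point.

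\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{l1}.}
The function $\beta\mapsto\det T_\beta'(0)$ is rational and tends to $1$ as $\beta\to\infty$, so it has finitely many zeros. For any other $\beta>0$, the analytic function $\det T'_\beta$ is nonzero almost everywhere. The first claim now follows from (R1). By the inverse function theorem, preimages of null sets under such a $T_\beta$ are null. As in \cite{MB}, the second claim follows by taking a union over the countably many finite sequences of parameters. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l2}.}
It suffices to treat closed balls $\mathcal S$ centered at $0$ with integer radius. The set
\[
\Sigma=\{(w,t,x):\ 0<t<1,\ x\in\mathcal S,\ w=\nabla f(x)+\nabla h(x)/t\}
\]
is globally subanalytic and has dimension $n+1$. Take an analytic cell decomposition of $\R^n\times\R\times\R^n$ compatible with $\Sigma$ and $\{t=0\}$, see \cite{DM}. The induced open cells in $\R^n$ cover almost every $w$. Above each of them lies a cell $\{0<t<\bar t(w)\}$, where $\bar t$ is positive and continuous, or infinite. The cells of $\Sigma$ above this one have dimension at most $n+1$, so they are graphs of bounded analytic maps of $(w,t)$.

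Apply (R2) to these maps on relatively compact balls, with a common $p$ on each ball. We obtain countably many balls $V$, covering almost every $w$, on each of which the branches exist. Each branch satisfies:
\begin{equation}\label{crit}
\nabla f(X)+s^{-p}\nabla h(X)=w\qquad(s>0).
\end{equation}
Differentiating in $w$ gives $HW=I$. Thus no $\wedge^jW$ vanishes identically. Also, $X(\cdot,s)$ is an open map and $Z$ has empty interior, so $F\circ X$ does not vanish identically.

Factor out the largest power of $s$ from each of these maps. The remaining factor is nonzero at $(v,0)$ for almost every $v\in V$, because a nonzero analytic function vanishes on a null set. For the same reason, $X_0$ and $F\circ X_0$ attain their maximal ranks near almost every $v$. Shrinking $V$ and $s_0$ gives (i) and (ii).

For (iii), note that $N$ is empty if $n=m$. Otherwise, near a point where $\rank W_0\ge n-m$, choose a linear map $\ell:\R^n\to\R^{n-m}$ such that $\ell\circ X_0$ is a submersion. The set $N$ is a countable union of manifolds of dimension less than $n-m$. Hence $\ell(N)$ is null, and so is its preimage under $\ell\circ X_0$. \qed

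\medskip
\noindent\textbf{Proof of Lemma \ref{l3}.}
We have just seen that $W=H^{-1}$. The bounds \eqref{est1} follow from $F=b\Phi$, $J^TF=\nabla h(X)=tg$ and $JW=b\,\partial_w\Phi$. Differentiating \eqref{crit} in $s$ and using the chain rule, we get:
\begin{equation}\label{ident}
\frac sp\,\partial_sX=Wg=\frac1t\nabla_w(h\circ X),\qquad\partial_s(h\circ X)=t\langle g,\partial_sX\rangle.
\end{equation}
Let the branch be feasible. Then $X_0(V)\subset Z$, so $\rank W_0\le n-m$. Since $h\circ X=\frac12s^{2q}\|\Phi\|^2$ and $q\ge1$, we have $\partial_s(h\circ X)\asymp s^{2q-1}$. The second identity in \eqref{ident} then gives $2q-1\ge p$, i.e., $\delta=s^{2q-p}\le s$. The first gives $\|Wg\|\lesssim\delta$ and:
\[
\partial_sX=\tfrac p2\,s^{2q-p-1}\nabla_w\|\Phi\|^2.
\]
Integrating this identity and its derivative in $w$ bounds $X-X_0$ and $W-W_0$. Finally, $\langle g,Wg\rangle=\frac s{pt}\partial_s(h\circ X)\asymp\delta$. \qed

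\medskip
\noindent\textbf{Proof of Lemma \ref{l4}.}
By Lemma \ref{l2}(iii), $x^*=X_0(v)$ lies in $Z\setminus N$. If $n=m$, there is nothing more to prove. Otherwise, let $\varphi$ be an analytic parametrization of $Z$ near $x^*$, and write $X_0(w)=\varphi(\zeta(w))$ for $w$ near $v$. The range of $W_0(w)$ is the tangent space of $Z$ at $X_0(w)$. Letting $s\to0$ in \eqref{est2} gives $W_0(w)(w-\nabla f(X_0(w)))=0$. As $W_0$ is symmetric, this means:
\[
\varphi'(\zeta(w))^T\big(\nabla f(\varphi(\zeta(w)))-w\big)=0.
\]
Hence $x^*$ is critical for $f_v|_Z$. Differentiating at $w=v$ gives $B\zeta'=(\varphi')^T$, where $B=\nabla^2(f_v\circ\varphi)$. The right-hand side has rank $n-m$, so $B$ is invertible and $W_0(v)=\varphi'B^{-1}(\varphi')^T$. Since $W_0(v)\succeq0$, we conclude that $B\succ0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l5}.}
Let $l=n-m+1$, $x^*=X_0(v)$ and $r=s^{e_l-e_{l-1}}$, with $e_0=0$. By Lemma \ref{l2}(i), $r\asymp\sigma_l(W)$. Moreover, $r\to0$ because $\rank W_0<l$. Put $\theta=t/b$, and note that $b\le\theta$, since $\delta\le1$. We will prove:
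\begin{equation}\label{two}
r^D\lesssim b\qquad\text{and}\qquad r^{D-1}\lesssim\theta.
\end{equation}
Their product is the claim. The first bound is in the spirit of the {\L}ojasiewicz inequalities with B\'ezout exponent in \cite{JKS}. The second uses the smallness of $J^TF$.

\smallskip
\noindent\textit{Step 1: coordinates.} For a linear map $L:\R^n\to\R^l$, write $L(x-x^*)=(u,y)\in\R\times\R^{n-m}$. We choose a surjective $L$ with two properties.

First, $x^*$ is an isolated complex zero of $(F,y)$. By Assumption \ref{a3}, this holds for a dense set of $L$. Indeed, each successive hyperplane $y_i=0$ can be chosen to contain no positive-dimensional component of the preceding intersection.

Second, for some set $I$ of $l$ columns of $W$, and after shrinking $V$:
\begin{equation}\label{minor}
|\det(LW_I)|\asymp s^{e_l}.
\end{equation}
To see this, let $I$ index a nonzero column of $\Omega_l(v,0)$. By the Cauchy--Binet formula, the value of $s^{-e_l}\det(LW_I)$ at $(v,0)$ is a nontrivial linear combination of the maximal minors of $L$. It is therefore nonzero for an open dense set of $L$.

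Let $z$ denote the orthogonal projection of $x-x^*$ onto $\ker L$, which has dimension $m-1$.

\smallskip
\noindent\textit{Step 2: relations on a slice.} Let $\mathcal E$ be the span of $1,u,\dots,u^D$ and the coordinates of $z$, with the Euclidean norm of the coefficients. Apply (R3), with $\Psi=(F,y)$, to this basis and expand each $c_j(F,y)$ around $F=0$. On a fixed neighborhood $U$ of $x^*$, every $\psi\in\mathcal E$ takes the form:
\[
\psi=\sum_{j=1}^Dc_j^\psi(y)\chi_j+\langle a^\psi,F\rangle,
\]
where $c^\psi_j$ and $a^\psi$ depend linearly on $\psi$, and $\|a^\psi\|_{C^1(U)}\lesssim\|\psi\|$. Given $\bar y$, every subspace of $\mathcal E$ of dimension $D+1$ contains a unit element $\psi$ with $c_j^\psi(\bar y)=0$ for all $j$. On the slice $U\cap\{y=\bar y\}$, and for all $\xi$ tangent to it, this element satisfies:
\begin{equation}\label{slice}
|\psi|\lesssim\|F\|,\qquad|\langle\nabla\psi,\xi\rangle|\lesssim\|J\xi\|+\|F\|\|\xi\|.
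\end{equation}
The constants depend neither on $\bar y$ nor on the subspace.

\smallskip
\noindent\textit{Step 3: a curve of critical points.} Fix a small $s>0$. Define $w(\tau)$ by $w(0)=v$ and $\dot w_I=(LW_I)^{-1}\mathbf e_1$, the other coordinates being constant. By Cramer's rule and \eqref{minor}, $\|\dot w\|\lesssim s^{e_{l-1}-e_l}=1/r$. Hence $w(\tau)\in V$ for $0\le\tau\le c_1r$, with $c_1>0$ independent of $s$.

The curve $x(\tau)=X(w(\tau),s)$ satisfies $L\dot x=\mathbf e_1$. Its velocity has coordinates $\dot x_i=\det(L^{(i)}W_I)/\det(LW_I)$, where $L^{(i)}$ is $L$ with its first row replaced by $\mathbf e_i^T$. Together with Lemma \ref{l2}(i) and \eqref{est1}, this gives:
\begin{equation}\label{curve}
\|\dot x\|\lesssim1,\qquad\|J\dot x\|\lesssim b/r,\qquad\|F\|\asymp b,\qquad\|J^T\hat F\|\le C_1\theta,
\end{equation}
where $\hat F=F/\|F\|$ and $C_1$ is a constant. For small $s$, the curve lies in one slice of $U$, and $u$ sweeps an interval of length $c_1r$ inside $[-1,1]$. Rescaling this interval shows that every polynomial $\pi$ of degree at most $j\le D$ satisfies:
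\begin{equation}\label{remez}
\max_\tau|\pi(u(\tau))|\gtrsim r^j\|\pi\|.
\end{equation}

Apply Step 2 to the span of $1,u,\dots,u^D$. We get a unit polynomial $\pi(u)$ with $|\pi|\lesssim b$ on the curve. By \eqref{remez}, the first bound in \eqref{two} follows. Since $b\to0$, the polynomial $\pi$ is not close to a constant, so $\|\pi'\|\gtrsim1$.

\smallskip
\noindent\textit{Step 4: the second bound.} We distinguish two cases.

\smallskip
\noindent\textit{Case 1:} at every point of the curve, $\|J\zeta\|\ge(b/r+2C_1\theta)\|\zeta\|$ for all $\zeta\in\ker L$. This includes $m=1$. Then $J(\ker L)$ is a hyperplane of $\R^m$. By \eqref{curve}, the projection of $\hat F$ onto it has norm at most $1/2$. Let $J\zeta$, with $\zeta\in\ker L$, be the projection of $J\dot x$ onto it, and put $\xi=\dot x-\zeta$. By \eqref{curve}, $\|\zeta\|\lesssim1$ and $\|\xi\|\lesssim1$. Since $J\xi$ is normal to the hyperplane:
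\[
\|J\xi\|\le2|\langle\hat F,J\xi\rangle|\lesssim\theta.
\]
As $L\xi=\mathbf e_1$, the bound \eqref{slice} gives $|\pi'(u)|\lesssim\theta+b\lesssim\theta$ along the curve. Applying \eqref{remez} to $\pi'$ yields $r^{D-1}\lesssim\theta$.

\smallskip
\noindent\textit{Case 2:} at some point $\bar x$ of the curve, a unit vector $\zeta\in\ker L$ satisfies $\|J\zeta\|<b/r+2C_1\theta$. Apply Step 2 to the functions:
\[
\psi=\pi_1(u)+\mu\langle\zeta,x-\bar x\rangle,\qquad\deg\pi_1\le D-1,\quad\mu\in\R,
\]
which form a subspace of $\mathcal E$ of dimension $D+1$. The resulting unit element has $\|\pi_1\|+|\mu|\gtrsim1$. By \eqref{slice} at $\bar x$ with $\xi=\zeta$, we have $|\mu|\lesssim b/r+\theta$, so $|\mu|r\lesssim\theta$. On the curve, $\|x-\bar x\|\lesssim r$, and hence $|\pi_1|\lesssim b+|\mu|r\lesssim\theta$. Using \eqref{remez} and $D\ge2$, we obtain:
\[
r^{D-1}\lesssim r^{D-1}\|\pi_1\|+r|\mu|\lesssim\theta.
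\]
This proves \eqref{two}. \qed

\end{document}
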